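# The Rate Loss of Progressive Coding Under Subsource-Dependent Fidelity Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Region-of-interest coding is usually progressive: each prefix of one bit stream must meet its own distortion constraints. Under ordinary mean squared error, progressive coding costs at most half a bit per symbol. We show that no constant bound holds when each subsource of a composite source has its own constraint, and we find the laws that replace it. We consider memoryless real-valued sources with finite alphabets, squared error, and constraints that tighten from layer to layer, the last layer alone needing at most $R$ nats. If the subsource can be read from the symbol, the worst-case rate loss over all numbers of layers and subsources is $\sqrt{2R}+O(\log R)$. For a fixed number $L\ge2$ of layers it is $(L-1)\log R+O(\log\log R)$. If the subsource may be hidden, the worst-case loss is exactly $(1-1/L)R/2$. We also show that a layered form of classify-then-compress coding, with labels chosen blockwise, matches every progressive code of total rate at most $R$ to within $O(\log R)$ nats at all layers. Thus, up to this logarithmic term, every progressive code already pays for class labels.

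## I. Introduction

A composite source draws each symbol from one of several subsources. Liu, Poor, Song, and Zhang [1] placed separate distortion constraints on the subsources and obtained the rate-distortion (RD) function $R^*$. They compared it with classify-then-compress (CTC) coding, which sends class labels and then compresses each class. They found that CTC coding is generally suboptimal, because an optimal code need not reveal the labels.

One of their motivating systems is region-of-interest coding in JPEG2000 [2]. It has a requirement that their model leaves out: the bit stream is *progressive*. Important symbols are refined first, and the stream can be cut after any layer. Such coders spend rate telling the decoder how far each part of the data has been refined in each layer [3]. The results of [1] suggest that this expense is avoidable. So does the theorem of Lastras and Berger [4] that, under ordinary mean squared error, every memoryless source can be coded progressively within half a bit of its RD function.

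We show that the expense is unavoidable. Once a decoder holds an accurate reproduction, it can compute the errors of its earlier reproductions. These errors reveal the order in which the symbols were refined, so the bit stream must have carried that information.

Our results concern memoryless, finite-alphabet, real-valued sources under squared error, with constraints that tighten from layer to layer. The number of subsources is unrestricted. Suppose the last layer alone needs at most $R$ nats per symbol.

1. With perfect classification, the worst-case rate loss over all numbers of layers is $\sqrt{2R}+O(\log R)$. For a fixed number $L\ge2$ of layers, it is $(L-1)\log R+O(\log\log R)$. It is therefore unbounded already for two layers.
2. Without perfect classification, the worst-case loss is exactly $(1-1/L)R/2$, for every $L$ and $R$.
3. Every progressive code of total rate $r\ge3$ can be replaced by a layered CTC code at a cost of $O(\log r)$ nats at each layer. The cost does not depend on the source or on the number of layers.

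Section II gives the definitions and Section III the results. Section IV states the lemmas behind them, and Section V concludes. The appendices contain the complete proofs.

### A. Related Works

Progressive coding, or successive refinement, was introduced by Koshelev [5] and by Equitz and Cover [6]. Its rate region is characterized in [5], [7], [8]; see [9] for abstract alphabets. Exact refinability can fail for Gaussian mixtures [10] and for vector sources with a constraint on each component [11]. In [11] the decoder knows which constraint applies to which coordinate, so there are no labels to pay for. The closest earlier result is the half-bit bound [4], which covers our problem when there is one subsource.

For a single layer, labels are often free or cheap. Martinian, Wornell, and Zamir [12] gave conditions under which importance information is needed only at the encoder, and [1, Theorem 5] is of the same kind. For Gaussian sources, hiding a quadratic metric from the decoder costs at most 0.11 bit per dimension [13]. The label cost for Gaussian mixtures is studied in [14]. Theorems 1 and 2 below show that labels which are free in every single layer can be arbitrarily expensive when the layers share a stream.

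Several of our tools have antecedents. The cost of describing a refinement order is a form of Gallager's protocol information [15]. The recursion in Lemma 3 is in the spirit of the exponential-server channel of Anantharam and Verdú [16]. The last part of Lemma 1 resembles the index bounds of one-shot channel simulation [17]. The proof of Theorem 3 adapts online bidding, used for incremental clustering in [18], to an additive loss.

### B. Notation

Logarithms are natural, rates are in nats, and $\eta=\log2$. We write $Y^t=(Y_1,\dots,Y_t)$, and $S\leftrightarrow X\leftrightarrow Y$ denotes a Markov chain. The binary entropy function is $H_b$. The letter $C$ denotes an absolute constant and $C_L$ a constant depending only on $L$; their values may change between lines. For a distribution $Q$, let
$$I_Q(X;Y)=E\log\frac{P_{Y|X}(Y|X)}{Q(Y)}\ \ge\ I(X;Y).$$

For a nonnegative integer random variable $J$ and $b>0$, we use
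$$H(J)\le1+\log(1+EJ),\tag{1}$$
$$H(J)+\Pr[J>0]\log b\le2\sqrt{b\,EJ}.\tag{2}$$
Inequality (1) holds because the geometric law maximizes entropy for a given mean. For (2), apply Gibbs' inequality with weight $1$ at $0$ and weight $be^{-\theta j}$ at $j\ge1$. The left side is then at most $\log(1+b/(e^\theta-1))+\theta EJ\le b/\theta+\theta EJ$. Now optimize over $\theta>0$.

## II. Definitions

### A. Progressive Subsource-Dependent Fidelity Criteria

The source is a sequence of independent copies of $(S,X)$. The state $S$ takes finitely many values, each with positive probability. The symbol $X$ takes finitely many real values. The encoder sees only the symbols. Classification is *perfect* if $S$ is a function of $X$.

For distortion levels $D(s)\ge0$, let $\Xi(D)$ be the set of finitely valued real random variables $Y$ such that $S\leftrightarrow X\leftrightarrow Y$ and
$$E[(X-Y)^2\mid S=s]\le D(s)\quad\text{for all }s.$$
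The RD function of [1] is $R^*(D)=\inf_{Y\in\Xi(D)}I(X;Y)$.

**Definition 1.** An *$L$-layer problem* consists of a source $(S,X)$ and levels $D_1(s)\ge\dots\ge D_L(s)$ for every $s$. We write $R_t=R^*(D_t)$, so that $R_1\le\dots\le R_L$. A *solution* is a tuple $Y^L$ with $S\leftrightarrow X\leftrightarrow Y^L$ and $Y_t\in\Xi(D_t)$ for all $t$. Its *rates* are $r_t=I(X;Y^t)$.

Each constraint is an ordinary per-letter constraint for a weighted distortion measure [1, Corollary 2]. The successive refinement theorem [5], [7], [8], whose proof is unchanged with several constraints per layer, therefore gives the operational meaning. The achievable cumulative rate vectors form the closure of the set of vectors that dominate the rates of some solution. All statements below concern these single-letter quantities.

### B. Layered CTC Coding

Let $Q$ be a finitely supported distribution on $\mathbb R$ with distribution function $F$. Put $F^{-1}(u)=\min\{y:F(y)\ge u\}$. For each *depth* $a=0,1,\dots$, define the grid
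$$G_a=\{F^{-1}(i2^{-a}):1\le i\le2^a\}.$$
Then $G_a\subseteq G_{a+1}$, and $G_a$ equals the support of $Q$ for large $a$. Let $q_a(x)$ be the point of $G_a$ nearest to $x$, with ties broken to the left. Let
$$\pi_a(x)=(q_0(x),\dots,q_a(x)).$$
The maps $\pi_a$ form an embedded scalar quantizer.

**Definition 2.** A *layered CTC code* for a problem consists of such a quantizer and finitely valued integer labels $0\le A_1\le\dots\le A_L$. We require $S\leftrightarrow X\leftrightarrow A^L$ and $q_{A_t}(X)\in\Xi(D_t)$ for all $t$. Its rates are
$$r^{\rm C}_t=I(X;A^t,\pi_{A_t}(X))=I(X;A^t)+H(\pi_{A_t}(X)\mid A^t).\tag{3}$$

In each layer, the encoder chooses a sequence of depth labels from a codebook, and the decoder reproduces it. The symbols with a common label history form a class. Each class is refined to its depth and entropy coded separately. This differs from the CTC coding of [1] in two ways: labels are chosen blockwise, and the class coders are scalar.

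The pair $(A^t,\pi_{A_t}(X))$ determines the first $t$ reproductions. Hence a layered CTC code gives a solution with $r_t\le r_t^{\rm C}$.

### C. Rate Loss

The *rate loss* of a problem is the infimum of $\max_t(r_t-R_t)$ over its solutions. Let $\Gamma_L(R)$ be the supremum of the loss over all $L$-layer problems with $R_L\le R$. Let $\Gamma^{\rm P}_L(R)$ be the same supremum restricted to perfect classification. Both are nondecreasing in $L$, since a layer can be repeated.

## III. Main Results

### A. Perfect Classification

We first illustrate the mechanism with Hamming distortion.

**Example 1.** Let $X=(V,S)$, where $V$ is uniform on $m$ values and $S\in\{0,1\}$ is independent of $V$, with $\Pr[S=1]=p\in(0,1)$. Layer 1 must reproduce $V$ when $S=1$, and Layer 2 must always reproduce $V$. Then $R_1=p\log m$ and $R_2=\log m$, so labels are free in each layer alone.

For any solution, put $\theta=\Pr[Y_1=V\mid S=0]$. Fano's inequality and the chain rule give
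$$r_1-R_1\ge(1-p)(\theta\log m-\eta),\qquad r_2-R_2\ge I(S;\mathbf 1\{Y_1=V\}).$$
Let $m\to\infty$. If $r_1-R_1=o(\log m)$, then $\theta\to0$, and so $r_2-R_2\ge H(S)-o(1)$. The labels are paid for in full.

With many layers, the encoder can save label information by refining some symbols earlier than necessary. The next theorem determines the worst-case outcome of this trade-off.

**Theorem 1.** *Let $R\ge3$.*

*(a) Every problem with perfect classification and $R_L\le R$ has a layered CTC code with*
$$r^{\rm C}_t\le R_t+\sqrt{2R}+C\log R\quad\text{for all }t.$$

*(b) If $L\ge\sqrt{2R}$, then*
$$\Gamma^{\rm P}_L(R)\ge\sqrt{2R}-\frac RL-C\log R.$$

*Consequently,*
$$\sup_L\Gamma^{\rm P}_L(R)=\sqrt{2R}+O(\log R).$$

In the sources that prove (b), every subsource is uniform on a fine grid in $[0,1)$. Apart from tiny offsets that identify them, the subsources differ only in their priorities.

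**Theorem 2.** *For $L\ge2$ and $R\ge3$,*
$$(L-1)\log R-L\log\log R-C_L\le\Gamma^{\rm P}_L(R)\le(L-1)\log R+C_L.$$

One depth label costs about $\log R$ nats. Theorem 2 thus says that, in the worst case, the labels of only one layer can be saved.

### B. Hidden Subsources

When the state cannot be read from the symbol, the loss can be a fixed fraction of the rate.

**Theorem 3.** *For every $L\ge1$ and $R>0$,*
$$\Gamma_L(R)=\Big(1-\frac1L\Big)\frac R2.$$
*The supremum is approached by sources with $L+1$ subsources.*

The proof of the upper bound uses no property of squared error. Thus squared error on the real line with hidden subsources is, in the worst case, as hard to refine as arbitrary tightening fidelity criteria. The extremal sources have a very large dynamic range.

### C. Near-Optimality of Layered CTC Coding

The next result holds for each individual source, whether or not classification is perfect.

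**Theorem 4.** *Let a problem have a solution with rates $r_1\le\dots\le r_L\le r$, where $r\ge3$. Then it has a layered CTC code with*
$$r_t^{\rm C}\le r_t+C\log r\quad\text{for all }t.$$

Layered CTC codes therefore approximate the whole progressive rate region. Their logarithmic gap is of lower order than the unavoidable losses in Theorems 1 and 3.

### D. Other Alphabets

For priorities that are independent of the data, the upper bound of Theorem 1 does not depend on the alphabet. In the next statement only, squared error is replaced by an arbitrary distortion measure $d(v,y)$ on finite alphabets.

**Corollary 1.** *Let $X=(V,S)$ with $V$ and $S$ independent, and let the constraints be $E[d(V,Y_t)\mid S=s]\le D_t(s)$. Suppose that every problem for $V$ alone, under the ordinary criterion $d$, has loss at most $\ell$. If $R_L\le R$ and $R\ge3$, then the loss is at most $\ell+\sqrt{2R}+C\log R$.*

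For instance, $\ell=0$ when $V$ is a block of independent fair bits, of any length, under Hamming distortion [6].

## IV. Proof Sketches of the Main Results

### A. Direct Parts

Call the connected components of $\mathbb R\setminus G_a$ the *gaps* of $G_a$. For $y$ in the support of $Q$, let $\kappa(x,y)$ be the least $a$ such that $G_a$ meets the closed interval between $x$ and $y$. Thus $\kappa(x,y)>a$ exactly when $x$ and $y$ lie in the same gap of $G_a$. Also,
$$a\ge\kappa(x,y)\ \Longrightarrow\ |x-q_a(x)|\le|x-y|.\tag{4}$$
The first lemma converts information into depth.

**Lemma 1.** *(a) Each gap of $G_a$ has $Q$-probability at most $2^{-a}$ and contains at most one point of $G_{a+1}$.*

*(b) The map $\pi_a$ takes at most $2^{a+1}$ values.*

*(c) If $Y$ takes values in the support of $Q$ and $I_Q(X;Y)\le\alpha$, then*
$$\eta E\kappa(X,Y)\le\alpha+2\log(1+\alpha)+C.$$

Perfect classification is used only in the next lemma. It turns tightening average constraints into errors that decrease symbol by symbol.

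**Lemma 2.** *For a problem with perfect classification, there are a finitely supported $Q$ and a solution $Y^L$ with values in its support such that*
$$|X-Y_1|\ge\dots\ge|X-Y_L|\quad\text{and}\quad I_Q(X;Y_t)\le R_t+1+\log L\ \text{ for all }t.$$

A *schedule* is a finitely valued random integer vector $K=(K_1,\dots,K_L)$ with $0\le K_1\le\dots\le K_L$. It lists the depths that a symbol needs. If the depths delivered are $A_t\ge K_t$, the overhead at layer $t$ is
$$\Phi_t(K,A)=\eta E[A_t-K_t]+I(K;A^t).$$
The first term pays for early refinement and the second for labels.

**Lemma 3.** *For every schedule $K$ there is a jointly distributed schedule $A$ with $A_t\ge K_t$ for all $t$ and*
$$\max_t\Phi_t(K,A)\le\sqrt{2\eta EK_L}+1+\log(1+EK_L).$$

Lemmas 1 and 2 give a schedule with $\eta EK_t\le R_t+C\log R$. Lemma 3 then yields Theorem 1(a).

### B. Converse Parts

The leading term of Lemma 3 cannot be improved.

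**Lemma 4.** *Let $0<\lambda<L+1$. There is a schedule $K$ of length $L$ with $\eta EK_L\le\lambda^2/2+2\lambda$ and the following property. Every finitely valued integer vector $A$ with $A_t\ge K_t$ for all $t$, monotone or not, satisfies*
$$\max_t\Phi_t(K,A)\ge\lambda-\frac{\lambda^2}{2(L+1)}-1.$$

The last lemma shows that a code pays this overhead even if it sends no explicit labels.

**Lemma 5.** *For every schedule $K$ of length $L$ there is an $L$-layer problem with perfect classification, state $S=K$, and $R_t\le\eta EK_t$, for which the following holds. If $R\ge3$ and a solution has $r_L\le2R$, then there is a finitely valued integer vector $A$ with $A_t\ge K_t$ and*
$$r_t\ge\eta EK_t+\Phi_t(K,A)-\log(LR)-C\quad\text{for all }t.$$

Appendix A proves the lemmas. Appendix B deduces Theorems 1 and 2 and Corollary 1. Theorem 3 needs a separate construction, given in Appendix C. Theorem 4 is proved in Appendix D, by showing that the reproductions of any solution almost determine suitable depth labels.

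## V. Conclusion

For real-valued sources under subsource-dependent squared error, the half-bit bound on progressive coding is replaced by a square-root law when classification is perfect, and by a linear law in general. Sending depth labels explicitly is within a logarithmic term of optimal for every such source.

The two laws are worst-case statements, and a particular source may lose far less. We have not determined the coefficient of the logarithmic term in Theorem 1. For vector symbols, our square-root upper bound covers only the independent priorities of Corollary 1.

## Appendix A. Proofs of Lemmas

### A. Lemma 1

(a) Put $F^{-1}(0)=-\infty$. The rightmost gap has probability zero and contains no grid point. Every other gap has the form
$$\big(F^{-1}((i-1)2^{-a}),\,F^{-1}(i2^{-a})\big).$$
Its probability is at most $2^{-a}$. The only point of $G_{a+1}$ that it can contain is $F^{-1}((2i-1)2^{-a-1})$.

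(b) Each $q_j$ is nondecreasing and changes value at most $2^j-1$ times. So $\pi_a$ takes at most $1+\sum_{j\le a}(2^j-1)\le2^{a+1}$ values.

(c) By (a), $Q\{y:\kappa(x,y)=a\}\le2^{1-a}$ for all $x$ and $a\ge0$. Let $f(a)=2^{a-1}/((a+1)(a+2))$. Then $\sum_yQ(y)f(\kappa(x,y))\le1$ for every $x$. Gibbs' inequality gives $E\log f(\kappa(X,Y))\le\alpha$. By Jensen's inequality,
$$\eta E\kappa\le\alpha+\eta+2\log(E\kappa+2).$$
This implies $E\kappa\le C(1+\alpha)$. Substituting that bound on the right proves (c). ∎

### B. Lemma 2

Choose $Z_t\in\Xi(D_t)$ with $I(X;Z_t)\le R_t+1$. Let $Q$ be the average of the laws of $Z_1,\dots,Z_L$. Then $I_Q(X;Z_t)\le R_t+1+\log L$.

For $0\le\beta<\infty$, define the channel
$$W_\beta(y|x)\propto Q(y)e^{-\beta(x-y)^2}.$$
Its limit $W_\infty(\cdot|x)$ is $Q$ conditioned on the support points nearest to $x$. Let $\beta_t(s)$ be the least $\beta\in[0,\infty]$ for which $W_\beta$ has distortion at most $D_t(s)$ given $S=s$. This value exists, because the distortion is continuous in $\beta$ and $W_\infty$ does at least as well as $Z_t$. It is nondecreasing in $t$.

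Given $S=s$, the channel $W_{\beta_t(s)}$ has average divergence from $Q$ no larger than that of $P_{Z_t|X}$. There are three cases.

- If $\beta_t(s)=0$, its divergence is zero.
- If $0<\beta_t(s)<\infty$, its distortion equals $D_t(s)$, and it minimizes divergence plus $\beta_t(s)$ times distortion.
- If $\beta_t(s)=\infty$, continuity shows that $D_t(s)$ is the distortion of $W_\infty$. Then $Z_t$ must be a nearest support point given $S=s$. Among such channels, $W_\infty$ has the least divergence.

Since $S$ is a function of $X$, we may generate $Y_t$ from $X$ through $W_{\beta_t(S)}$. Then $Y_t\in\Xi(D_t)$ and $I_Q(X;Y_t)\le I_Q(X;Z_t)$.

For $\beta'>\beta$, the ratio $W_{\beta'}(y|x)/W_\beta(y|x)$ is nonincreasing in $|x-y|$. Hence, given $X=x$, the error $|x-Y_t|$ is stochastically nonincreasing in $t$. List the support of $Q$ by increasing distance from $x$, and generate all the $Y_t$ by inverting their distribution functions in this order at one common uniform random variable. The errors are then nonincreasing with probability one. ∎

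### C. Lemma 3

Consider the channels from $K$ to schedules $A$ with $A_t\ge K_t$ and $A_L=K_L$. They form a compact convex set, on which each $\Phi_t$ is convex and continuous. By the minimax theorem, it suffices to bound $\min\sum_t\nu_t\Phi_t$ for every probability vector $\nu$. By continuity we may assume that all $\nu_t>0$.

For $j<L$, put $N_j=\sum_{t>j}\nu_t$ and $z_j=2^{-\nu_j/N_j}$. Let $T_1,\dots,T_{L-1}$ be independent of each other and of $K$, with $\Pr[T_j=i]=(1-z_j)z_j^i$ for $i\ge0$. Define
$$A_L=K_L,\qquad A_j=\min\{A_{j+1},\,K_j+T_j\}.$$
Then $K_j\le A_j\le A_{j+1}$. Put $g_j=E[A_j-K_j]$ and $J_j=A_{j+1}-A_j$.

Given $K$, the sequence $A_L,\dots,A_1$ is a Markov chain with
$$\Pr[A_j=a\mid K,A_{j+1}]=z_j^{\,a-K_j}(1-z_j)^{\mathbf 1\{a<A_{j+1}\}},\qquad K_j\le a\le A_{j+1}.$$
Therefore
$$H(A^{t-1}\mid K,A_t)=\sum_{j<t}\Big(\frac{\eta\nu_j}{N_j}g_j-\Pr[J_j>0]\log(1-z_j)\Big).$$
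Also $H(A^{t-1}\mid A_t)\le\sum_{j<t}H(J_j)$. Subtract, and use (2) with $b=1-z_j\le\eta\nu_j/N_j$. This gives
$$I(K;A^{t-1}\mid A_t)\le\sum_{j<t}\Big(2\sqrt{\frac{\eta\nu_j}{N_j}EJ_j}-\frac{\eta\nu_j}{N_j}g_j\Big).$$

Multiply by $\nu_t$ and sum over $t$. The $j$th term receives weight $N_j$. Since $g_L=0$, we obtain
$$\sum_t\nu_t\big(\eta g_t+I(K;A^{t-1}\mid A_t)\big)\le2\sum_{j<L}\sqrt{\eta\nu_jN_j\,EJ_j}\le\sqrt{2\eta EK_L}.$$
The last step is the Cauchy–Schwarz inequality, with $\sum_j\nu_jN_j\le1/2$ and $\sum_jEJ_j\le EK_L$. Finally, (1) gives $I(K;A_t)\le1+\log(1+EK_L)$. The chain rule completes the proof. ∎

### D. Lemma 4

Put $n_j=L-j+1$, $z_j=2^{-1/n_j}$, and $b_j=1-z_j$. Let $K$ have independent increments $\Delta_j=K_j-K_{j-1}$, where $K_0=0$. Write
$$\phi_j=H(\Delta_j)+\Pr[\Delta_j>0]\log b_j,\qquad g_j=E[A_j-K_j].$$

For integers $k'\le a$ we have
$$\sum_{k=k'}^{a}b_j^{\mathbf 1\{k>k'\}}z_j^{\,a-k}=1.$$
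Fix $a^t$, and consider the weights $\prod_{j\le t}b_j^{\mathbf 1\{k_j>k_{j-1}\}}z_j^{\,a_j-k_j}$ on sequences with $k_{j-1}\le k_j\le a_j$ and $k_0=0$. Summing over $k_t$, then $k_{t-1}$, and so on shows that their total is at most one. Gibbs' inequality gives
$$H(K^t\mid A^t)\le\sum_{j\le t}\Big(\frac{\eta g_j}{n_j}-\Pr[\Delta_j>0]\log b_j\Big).$$
Hence $I(K;A^t)\ge\sum_{j\le t}(\phi_j-\eta g_j/n_j)$. When we sum over $t$, the $j$th term appears $n_j$ times, so
$$\sum_t\Phi_t(K,A)\ge\sum_jn_j\phi_j.\tag{5}$$

Let $\rho=\lambda/(L+1)$. Take $\Delta_j=0$ with probability $1-\rho$. Otherwise, let $\Delta_j-1$ be geometric on $\{0,1,\dots\}$ with mean $\rho/b_j$. A geometric law with mean $\mu$ has entropy at least $1+\log\mu$. Thus
$$\phi_j\ge H_b(\rho)+\rho(1+\log\rho)=\rho-(1-\rho)\log(1-\rho)\ge2\rho-\rho^2.$$
It follows that
$$\frac1L\sum_jn_j\phi_j\ge\frac{L+1}2(2\rho-\rho^2)=\lambda-\frac{\lambda^2}{2(L+1)}.$$
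Since $1/b_j\le1+n_j/\eta$, we also have
$$\eta EK_L=\eta\sum_j\Big(\rho+\frac{\rho^2}{b_j}\Big)\le2\rho L+\frac{\rho^2L(L+1)}2\le2\lambda+\frac{\lambda^2}2.$$

To make $K$ finitely valued, replace each $\Delta_j$ by $\min\{\Delta_j,M\}$ with $M\ge1$. This does not increase the mean or change $\Pr[\Delta_j>0]$, and the entropy converges as $M\to\infty$. For large $M$, the average $L^{-1}\sum_jn_j\phi_j$ falls by at most one. Now apply (5). ∎

### E. Lemma 5

*The problem.* Fix an integer $n\ge\max K_L$. Let $V$ be independent of $K$ and uniform on $\{i2^{-n}:0\le i<2^n\}$. Let $\tau$ be an injective map from the values of $K$ into $[0,2^{-n})$. Define
$$S=K,\qquad X=V+\tau(K),\qquad D_t(k)=4^{-k_t}.$$
The symbol $X$ determines $(V,K)$, so classification is perfect.

Consider the half-open dyadic interval of length $2^{-K_t}$ that contains $X$. Let $Y$ be uniform on the $2^{n-K_t}$ multiples of $2^{-n}$ in this interval. Then $Y\in\Xi(D_t)$, $H(Y)=\eta n$, and $H(Y|X)=\eta(n-EK_t)$. Hence $R_t\le\eta EK_t$.

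*The delivered depths.* Take a solution with $r_L\le2R$. Let $B_t$ be the largest $j\in\{0,\dots,n\}$ with $|V-Y_t|\le2^{-j}$, or $0$ if there is none. By Minkowski's inequality, $E[(V-Y_t)^2\mid K]\le4^{1-K_t}$. If $K_t-B_t\ge j\ge1$, then $|V-Y_t|>2^{-(K_t-j+1)}$. Markov's inequality gives
$$\Pr[K_t-B_t\ge j]\le16\cdot4^{-j}.$$
Set
$$m=\lceil\log_2L\rceil+2,\qquad A_t=\max\{K_t,\,B_t+m\},\qquad J_t=A_t-B_t-m.$$
Then $J_t\ge0$ and $EJ_t\le\frac{16}3\,4^{-m}\le L^{-2}$. By (2) with $b=1$, we have $H(J_t)\le2/L$.

*The rate.* We have $r_t=I(V;Y^t)+I(K;Y^t\mid V)$. The vector $B^t$ is a function of $(V,Y^t)$, and $A^t$ is a function of $(B^t,J^t)$. Since $K$ and $V$ are independent,
$$I(K;Y^t\mid V)=I(K;V,Y^t)\ge I(K;B^t)\ge I(K;A^t)-2.\tag{6}$$
Given $Y_t$ and $B_t$, the variable $V$ has at most $3\cdot2^{n-B_t}$ possible values. Together with (1), this gives
$$I(V;Y^t)\ge\eta EB_t-\log3-1-\log(1+EB_t).\tag{7}$$
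Since $r_t\le2R$, inequality (7) implies $EB_t\le CR$. Moreover, $\eta EB_t\ge\eta EA_t-\log L-C$. Adding (6) and (7) proves the lemma. ∎

## Appendix B. Proofs of Theorems 1 and 2 and Corollary 1

### A. Direct Part of Theorem 1

Group the layers by the value of $\lfloor R_t\rfloor$, and serve each group with the reproduction of its last layer. This meets all constraints, because they tighten with $t$, and it costs less than one nat. We may therefore assume $L\le R+1$.

Take $Q$ and $Y^L$ from Lemma 2, and define
$$K_t=\min\{a:|X-q_a(X)|\le|X-Y_t|\}.\tag{8}$$
The errors $|X-Y_t|$ are nonincreasing, so $K$ is a schedule. By (4), $K_t\le\kappa(X,Y_t)$. Lemma 1(c) then gives
$$\eta EK_t\le R_t+C\log R.$$

Generate $A$ from $K$ through the channel of Lemma 3. Since $A_t\ge K_t$ and the grids are nested, $|X-q_{A_t}(X)|\le|X-Y_t|$. We have thus defined a layered CTC code. By (3), data processing, and Lemma 1(b),
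$$r^{\rm C}_t\le I(K;A^t)+\eta(EA_t+1)=\eta EK_t+\Phi_t(K,A)+\eta.$$
By Lemma 3, the right side is at most $R_t+\sqrt{2R}+C\log R$. ∎

### B. Converse Part of Theorem 1

By monotonicity in $L$, and after increasing $C$, we may assume $L\le\lceil R\rceil$. Apply Lemma 4 with $\lambda=\sqrt{2R}-2$. The resulting schedule has $\eta EK_L\le R$. Hence the problem of Lemma 5 has $R_L\le R$.

A solution with $r_L>2R$ loses more than $R\ge\sqrt{2R}$. For every other solution, Lemmas 4 and 5 give
$$\max_t(r_t-R_t)\ge\sqrt{2R}-\frac RL-3-\log(LR)-C.$$
This proves (b), because $\log(LR)\le C\log R$. ∎

### C. Theorem 2

*Upper bound.* Take $Q$ and $Y^L$ from Lemma 2, and define $K$ by (8). Lemma 1(c) gives $EK_t\le C_LR$, so $H(K_t)\le\log R+C_L$ by (1). Use the solution
$$\tilde Y_t=q_{K_t}(X)\quad(t<L),\qquad\tilde Y_L=Y_L.$$

For $j\le t$, the point $q_{K_j}(X)$ is a function of $(Y_t,K_j)$. This is clear if $K_j=0$, since $G_0$ is a single point. Suppose $K_j=a\ge1$. The closed interval with center $X$ and radius $|X-Y_j|$ lies in one gap of $G_{a-1}$. It contains both $Y_t$ and $q_a(X)$. By Lemma 1(a), $q_a(X)$ is the only point of $G_a$ in the gap that contains $Y_t$.

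Consequently,
$$I(X;\tilde Y^t)\le I(X;Y_t)+\sum_{j\le\min\{t,L-1\}}H(K_j)\le R_t+(L-1)\log R+C_L.$$

*Lower bound.* The loss is nonnegative, so we may assume that $R$ is large in terms of $L$. Let $K$ have independent increments, uniform on $\{1,\dots,M\}$ with $M=\lfloor R/L\rfloor$. The problem of Lemma 5 has $R_L\le R$.

It suffices to consider solutions with $r_t-R_t\le L\log R$ for all $t$. These have $r_L\le2R$. Lemma 5 then gives $E[A_t-K_t]\le C_L\log R$ for all $t$. By (1),
$$I(K;A^L)\ge L\log M-\sum_tH(A_t-K_t)\ge L\log R-L\log\log R-C_L.$$
Lemma 5 at $t=L$ completes the proof. ∎

### D. Corollary 1

Let $R_V$ be the ordinary RD function of $V$. Since $I(X;Y)\ge I(V;Y\mid S)$, we have $R_t\ge E[R_V(D_t(S))]$. Thus $K_t=\lceil R_V(D_t(S))/\eta\rceil$ defines a schedule with $\eta EK_t\le R_t+\eta$. Generate $A$ from $K$ by Lemma 3.

Let $\delta_a$ be the least distortion with $R_V(\delta_a)\le\eta a$. By hypothesis, there are reproductions $Z_a$ of $V$, for $0\le a\le\max K_L$, with
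$$Ed(V,Z_a)\le\delta_a,\qquad I(V;Z_0,\dots,Z_a)\le\eta a+\ell+1.$$
Take them, together with $V$, independent of $(S,A)$. Then $Y_t=Z_{A_t}$ meets the constraints, and
$$I(X;Y^t)\le I(K;A^t)+\eta EA_t+\ell+1\le R_t+\Phi_t(K,A)+\ell+2.$$
Lemma 3 gives the result. ∎

## Appendix C. Proof of Theorem 3

### A. Direct Part

Fix $\epsilon>0$. Choose $Z_t\in\Xi(D_t)$ with $I(X;Z_t)\le R_t+\epsilon$, so that $S,Z_1,\dots,Z_L$ are conditionally independent given $X$. If $R_L=0$, use $Z_L$ in every layer.

Otherwise put $\delta_t=R_t-R_{t-1}$, with $R_0=0$. Let $T$ be independent of everything else, with
$$\Pr[T=j]=\frac{\delta_{j+1}}{R_L}\quad(1\le j<L),\qquad\Pr[T=L]=\frac{R_1}{R_L}.$$
Let $Y_t=Z_T$ if $t\le T$, and $Y_t=Z_L$ otherwise. This is a solution, and
$$r_t\le I(X;Y^t\mid T)\le E[R_T]+R_L\Pr[T<t]+2\epsilon.$$
Here $R_L\Pr[T<t]=R_t-R_1$. Also,
$$E[R_T]-R_1=\frac1{R_L}\sum_{i<j}\delta_i\delta_j=\frac{R_L^2-\sum_j\delta_j^2}{2R_L}\le\Big(1-\frac1L\Big)\frac{R_L}2.$$
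Letting $\epsilon\to0$ proves the upper bound.

### B. Converse Part

*The problem.* Fix $p\in(0,1/L)$ and integers $N\ge2$ and $M>4L$. Let $\mathcal X_1,\dots,\mathcal X_L$ be disjoint subsets of $\{M,M^2,\dots\}$ with $|\mathcal X_u|=N^u$. Let $U$ equal each of $1,\dots,L$ with probability $p$, and equal $0$ otherwise. Let $X=0$ if $U=0$, and let $X$ be uniform on $\mathcal X_u$ if $U=u\ge1$.

Define $S\in\{0,\dots,L\}$ by
$$\Pr[S=s\mid X=x]=x^{-2}\qquad(x\in\mathcal X_u,\ 1\le s\le u),$$
with all remaining probability on $S=0$. For $s\ge1$ and $S\leftrightarrow X\leftrightarrow Y$,
$$\Pr[S=s]\,E[(X-Y)^2\mid S=s]=p\sum_{u\ge s}E[(1-Y/X)^2\mid U=u].\tag{9}$$
Set $D_t(s)=p(L-s)/\Pr[S=s]$ for $1\le s\le t$, and $D_t(s)=E[X^2\mid S=s]$ otherwise. For $s\ge1$ the latter value equals $p(L-s+1)/\Pr[S=s]$, so the levels are nonincreasing in $t$.

By (9), the variable $X\mathbf 1\{U=t\}$ belongs to $\Xi(D_t)$. Hence
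$$R_t\le H_b(p)+pt\log N.\tag{10}$$

*The rates of a solution.* For a power $x$ of $M$, say that $y$ *hits* $x$ if $2x/M\le y<2x$. Each $y$ hits at most one power of $M$. The quantity $1-(1-y/x)^2$ is always at most $1$, and it is at most $4/M$ unless $y$ hits $x$.

Let $f_{u,t}$ be the probability, given $U=u$, that one of $Y_1,\dots,Y_t$ hits $X$. By (9), the constraint on subsource $t$ in layer $t$ implies
$$\sum_{u\ge t}f_{u,t}\ge1-\frac{4L}M.\tag{11}$$
Reveal the index of a hitting layer, or the absence of one. This costs at most $\log(L+1)$ nats, and together with $Y^t$ it determines $X$ whenever there is a hit. Since $U$ is a function of $X$,
$$r_t\ge I(X;Y^t\mid U)\ge p\log N\sum_{u=1}^Luf_{u,t}-pL\log(L+1).$$
As $f_{u,t}$ is nondecreasing in $t$, we have $\frac uL\sum_{t\le L}f_{u,t}\ge\sum_{t\le u}f_{u,t}$. Average the rate bound over $t$, exchange the sums, and use (11):
$$\frac1L\sum_tr_t\ge pL\log N\Big(1-\frac{4L}M\Big)-pL\log(L+1).\tag{12}$$

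Take $N=\lfloor\exp((R-H_b(p))/(pL))\rfloor$, so that $R_L\le R$ by (10). Let $p\to0$ and $M\to\infty$. Then $pL\log N\to R$. By (10) and (12), every solution satisfies
$$\max_t(r_t-R_t)\ge R-\frac{L+1}{2L}R-o(1)=\Big(1-\frac1L\Big)\frac R2-o(1),$$
where the $o(1)$ term does not depend on the solution. ∎

## Appendix D. Proof of Theorem 4

Group the layers by $\lfloor r_t\rfloor$ and keep the last reproduction in each group. At a cost of one nat, we may assume $L\le r+1$. Let $Q$ be the average of the laws of $Y_1,\dots,Y_L$, so that $I_Q(X;Y_t)\le r+\log L$. Define
$$A_t=\max_{j\le t}\kappa(X,Y_j).$$
By (4), these labels give a layered CTC code. By Lemma 1(c),
$$EA_t\le\sum_jE\kappa(X,Y_j)\le Cr^2.$$

Given $Y^t$, the following three items determine $(A^t,\pi_{A_t}(X))$.

1. *The value $a=A_t$ and an index $j\le t$ with $\kappa(X,Y_j)=a$.*

2. *The gap or point of $G_a$ that contains $X$.* There are at most three possibilities. For $a=0$ this holds because $G_0$ is a single point. For $a\ge1$, the symbol $X$ lies in the same gap of $G_{a-1}$ as $Y_j$, and that gap contains at most one point of $G_a$. This item fixes the order relation between $X$ and every point of $G_0,\dots,G_a$. It therefore determines $\kappa(X,Y_i)$ for all $i\le t$, and hence $A^t$.

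3. *The value of $\pi_a(X)$.* Within a gap of $G_a$, each of $q_0,\dots,q_a$ changes value at most once. So there are at most $a+2$ possibilities.

By (1) and Jensen's inequality,
$$H(A^t,\pi_{A_t}(X)\mid Y^t)\le H(A_t)+\log(3L)+\log(EA_t+2)\le C\log r.$$
Therefore
$$r_t^{\rm C}\le I(X;Y^t)+H(A^t,\pi_{A_t}(X)\mid Y^t)\le r_t+C\log r.\qquad∎$$
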